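# A SHORT PROOF OF FINITE TERMINATION FOR HAN'S ALGORITHM WITH PIVOTED QR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1994, Bramley and Winnicka [1] showed that Han's algorithm for the least squares solution of $Ax \le b$ still converges when its search directions come from QR factorization with column pivoting. They proved that the gradients tend to zero, and referred to Han's report for finite termination. This paper gives a short, self-contained proof of both statements. As in [1], the arithmetic and the line search are exact, while $A$, $b$ and the starting point are arbitrary. The proof needs no comparison with the minimum norm direction, no Lipschitz estimate, and no information about the solution set, not even that it is nonempty.

**1. Introduction.** Fix $A \in \Re^{m\times n}$ and $b \in \Re^m$, and write $\|\cdot\|$ for the two-norm. Two facts about the least squares problem for the *equations* $Ax=b$ are classical: all of its solutions have the same residual, and $A^T$ annihilates that residual. The corresponding problem for the *inequalities* $Ax\le b$ is to minimize

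$$f(x)=\tfrac12\|(Ax-b)_+\|^2, \tag{1}$$

where $u_+$ is the vector $u$ with its negative components replaced by zero.

Han [6] minimizes $f$ by treating the violated and tight inequalities as equations, computing the minimum norm least squares correction, and searching along it. Bramley and Winnicka [1] use instead the cheaper correction supplied by QR factorization with column pivoting. Their main result [1, Theorem 3.4] is that $\nabla f(x^k)\to0$ unless the algorithm stops. Its proof combines a bound of Golub and Pereyra [5] with a descent estimate for functions having a Lipschitz gradient. For the stronger conclusion that a minimizer is reached in finitely many steps, they observe that the remainder of Han's analysis carries over.

Here both conclusions are derived from convexity and the two classical facts above. The link between the two conclusions is one observation. The residual of the equality subproblem takes only finitely many values, and its negative part tends to zero, so it is eventually nonnegative. From then on, each step either solves the problem or enlarges the active set.

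Section 2 states the algorithm and two elementary properties of a step. Section 3 proves convergence and finite termination, and compares the argument with earlier ones. Section 4 comments on the number of iterations.

**2. Basics of the algorithm.** The function $f$ is convex and continuously differentiable, with $\nabla f(x)=A^T(Ax-b)_+$, so its minimizers are the zeros of its gradient. Vector inequalities are componentwise. A subscript $I$ selects the rows indexed by $I$, the matrix $A_{IJ}$ consists of the columns of $A_I$ indexed by $J$, and $\dagger$ denotes the pseudo-inverse.

**Given:** $A$, $b$, and any $x^0\in\Re^n$.

**Iterate:** For $k=0,1,2,\ldots$, with $x=x^k$:

- Set $r=Ax-b$, $\ z=z^k=r_+$, and $I=I_k=\{i: r_i\ge0\}$ (the active set).
- Choose $J$ so that the columns of $A_{IJ}$ span the range of $A_I$, and define $d$ by
$$d_J=-A_{IJ}^\dagger r_I,\qquad d_j=0\quad (j\notin J). \tag{2}$$
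If $I$ is empty or $A_I=0$, take $d=0$.
- Let $\lambda$ be any minimizer of $\theta(t)=f(x+td)$, and set $x^{k+1}=x+\lambda d$.

Every choice of $J$ makes $d$ a least squares solution of $A_Id=-r_I$. Taking all the columns gives Han's direction. Taking the first $\operatorname{rank}(A_I)$ pivot columns of a QR factorization gives the direction of [1], however ties are broken. The step length exists because $\theta$ is nonnegative and is a polynomial of degree at most two on each of finitely many closed intervals covering $\Re$. The line search makes $\|z^k\|$ nonincreasing. We omit the stopping test, since any such test only truncates the sequence.

For a given step, write

$$v=Ad,\qquad p=r_I+v_I,\qquad s=s_k=\|v_I\|^2 .$$

PROPOSITION 2.1. *For fixed $A$ and $b$, the vector $p$ depends only on $I$. Moreover,*

$$A_I^Tp=0,\qquad \nabla f(x)=-A_I^Tv_I,\qquad z^Tv=r_I^Tv_I=-s. \tag{3}$$

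*Proof.* The vector $p=A_I(x+d)-b_I$ is the least squares residual of the equations $A_Iy=b_I$. Hence it depends only on $I$, and $A_I^Tp=0$. Since $z_I=r_I$ and $z$ vanishes outside $I$,

$$\nabla f(x)=A^Tz=A_I^Tr_I=A_I^T(p-v_I)=-A_I^Tv_I .$$

The inner product of this with $d$ gives the last identity. □

PROPOSITION 2.2. *There is a $K>0$ such that $\|v\|\le K$ at every step.*

*Proof.* We have $\|r_I\|=\|z^k\|\le\|z^0\|$, and only finitely many matrices $A_{IJ}^\dagger$ can occur in (2). □

**3. Convergence and finite termination.** The first theorem contains [1, Theorem 3.4].

THEOREM 3.1. *For any $A$, $b$ and $x^0$, the algorithm of Section 2 gives $s_k\to0$ and $\nabla f(x^k)\to0$.*

*Proof.* Since $r\le z$, we have $0\le(r+tv)_+\le|z+tv|$ for every $t$. Comparing the exact step with the trial step $t=s/K^2$ and using (3),

$$\|z^{k+1}\|^2\le\|z+tv\|^2\le\|z\|^2-2ts+t^2K^2=\|z^k\|^2-\frac{s_k^2}{K^2}. \tag{4}$$

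Thus $\sum_k s_k^2\le K^2\|z^0\|^2$, so $s_k\to0$. By (3), $\|\nabla f(x^k)\|\le\|A\|\sqrt{s_k}\to0$. □

The second theorem is the conclusion for which [1] relies on Han's report.

THEOREM 3.2. *For any $A$, $b$ and $x^0$, the algorithm of Section 2 reaches a minimizer of $f$ in finitely many steps. Consequently $\nabla f(x^k)=0$ for all sufficiently large $k$.*

*Proof.* Since $r_I\ge0$, every component of $p=r_I+v_I$ is at least $-\sqrt{s_k}$. This bound tends to zero, and by Proposition 2.1 there are only finitely many possible vectors $p$. Hence there is a $k_0$ such that

$$p\ge0\quad\text{at every step } k\ge k_0. \tag{5}$$

Let $k\ge k_0$, and suppose that $x^{k+1}$ is not a minimizer. We show that $I_{k+1}$ strictly contains $I_k$. The point $x=x^k$ is not a minimizer either, so (3) gives $\theta'(0)=-s<0$, and $\lambda>0$ by convexity. For $0\le t\le1$,

$$r_I+tv_I=(1-t)r_I+tp\ge0. \tag{6}$$

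For these $t$, it follows from (3) that

$$\theta'(t)=v^T(r+tv)_+=(t-1)s+\sum_{i\in N(t)}v_i(r_i+tv_i), \tag{7}$$

where $N(t)=\{i: r_i<0<r_i+tv_i\}$ is the set of newly violated inequalities. Each term of the sum is positive.

If $\lambda\ge1$, then $\theta'(1)\le\theta'(\lambda)=0$, so $N(1)$ is empty by (7). Then $\nabla f(x+d)=A_I^Tp=0$. This makes $x+d$ a minimizer, and hence also $x^{k+1}$, contrary to assumption.

Therefore $0<\lambda<1$. By (6), no index leaves the active set. By (7) and $\theta'(\lambda)=0$, the set $N(\lambda)$ is nonempty, so some index enters.

A subset of $\{1,\ldots,m\}$ cannot grow forever, so some iterate is a minimizer. All later iterates are minimizers too, because $f(x^k)$ is nonincreasing. □

Formula (2) was used only to ensure that $d$ is a least squares solution and that the vectors $Ad$ are bounded. Both theorems therefore hold for any directions with these two properties. They also hold for the mixed systems of [1, Section 4], in which equations are kept permanently in $I$. In that case, read $(\cdot)_+$ as the identity on the equation rows and apply the componentwise inequalities only to the remaining rows. The proofs are otherwise unchanged.

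We now compare the argument with its predecessors. The identities (3), the plan of summing the decreases in $f$, and the use of finitely many index sets to obtain a uniform constant all appear in [1], which builds on [6]. That proof aims at a decrease proportional to $s$, and so needs an estimate $\|d\|\le C\|A_Id\|$. It obtains one by bounding the QR direction in terms of the minimum norm direction, using [5], and then bounding the latter in terms of $A_Id$. The weaker decrease $s^2/K^2$ in (4) is enough, and it requires only the boundedness visible in (2). The first inequality in (4) also replaces both the Lipschitz estimate for $\nabla f$ and the general descent lemma. That inequality is itself familiar; it underlies, for example, the fixed matrix iteration studied by Dax [4].

Finite termination has a longer history. As explained in [1], the results of Katzenelson [7] and of Li and Swetits [8] assume nonsingularity on each piece, while Han's does not. Pınar [10] proved finite termination of a modified Newton method for (1). Madsen and Nielsen [9] treated the related Huber regression problem under a full rank assumption, which Chen and Pınar [2] removed. The idea of finishing with an active set that can only grow is recalled from this literature, particularly [6, 9], and is not claimed as new. The full texts of [2, 6, 9, 10] were not at hand, so our line-by-line comparison is with [1].

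The simplification offered for this half of the proof is the direct passage from Theorem 3.1 to the sign condition (5). It does not require showing that the iterates are bounded, that the residuals converge, or that the iterates enter a polyhedral piece containing a solution. Nor does it use the existence and uniqueness of the optimal residual [1, Proposition 2.2]. The existence of a minimizer is instead a consequence of Theorem 3.2; see [3] for other elementary proofs of it.

**4. Summary and Future Work.** With exact arithmetic and exact line search, convergence of Han's algorithm and of its pivoted QR variant follows from the single estimate (4). Finite termination then follows from the sign condition (5) and the derivative formula (7).

The proof also shows that $x^{k_0+m}$ is a minimizer. Otherwise $I_{k_0}$ would be nonempty and would grow strictly $m$ times. If the equations $Ax=b$ are consistent, in particular if the rows of $A$ are linearly independent, then $p=0$ at every step. One may then take $k_0=0$, so at most $m$ iterations are needed. For general systems, Bramley and Winnicka ask whether $\max(m,n)+1$ iterations always suffice. That question is not answered here. The argument shows that the steps which remain to be counted are those at which $p$ has a negative component.
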